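# HOW NONLINEAR MUST A NONNEGATIVE DENSITY ESTIMATOR BE?

Claude

*Autonomous unpublished manuscript*

Over a Hölder ball of order $s>2$ on the line, estimators built from nonnegative delta sequences cannot have mean square error of smaller order than $n^{-4/5}$. We determine how far this limit recedes when the estimator may be a sum of functions of $k$ observations but must be nonnegative for every sample. It need not integrate to one. Uniformly in $1\le k\le n$, the minimax mean square error at a point has exact order $n^{-2s/(2s+1)}+(nk^2)^{-4/5}$. The minimax mean square error integrated over $[0,1]$ has exact order $n^{-2s/(2s+1)}+(nk^{3-1/s})^{-4/5}$. The pointwise rate is found in every dimension. If the value to be estimated is confined to a compact interval of positive numbers and the ball is large enough, the term depending on $k$ decreases geometrically, and its ratio is found exactly.

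*Key words and phrases.* Density estimation, delta sequences, nonnegativity, polynomial estimators, minimax rates.

## 1. Introduction

Walter and Blum [16] treated kernel, histogram and orthogonal series estimators together by writing them as $n^{-1}\sum_i\delta_m(x,X_i)$. Their Proposition 2 shows that regular nonnegative delta sequences cannot improve on the mean square rate $n^{-4/5}$ at a density equal to $\alpha x^2+\beta$ near the origin. For kernels this limit goes back to Rosenblatt [12], and Devroye and Penrod [5] proved an $L^1$ version valid for every density. Its counterpart in approximation theory is the saturation of positive linear operators (Korovkin [11]).

The limit disappears if either nonnegativity or linearity is given up. Signed kernels attain the rate $n^{-2s/(2s+1)}$ for smoothness $s$, which is optimal by Farrell [8]. Nonlinear methods that reduce the bias and remain nonnegative were given by Terrell and Scott [14], Gajek [9], and Jones, Linton and Nielsen [10]. These results do not say how much nonlinearity is needed.

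We measure nonlinearity by the degree $k$, the number of observations allowed to interact in one term of the estimator. Restrictions on degree have been studied in other problems, for example by Donoho and Nussbaum [6] and Schramm and Wein [13]. We know of no published minimax rate for nonnegative density estimators of degree $k\ge2$.

We find the rate for every $k$ over Hölder balls of order $s>2$. Theorem 1 treats the error at a point of $\mathbb R^d$, and Theorem 3 the error integrated over $[0,1]$ when $d=1$. On the line, no degree $k=n^{o(1)}$ improves the exponent $4/5$. The optimal rate is reached exactly when $k$ has order at least
$$n^{(s-2)/(8s+4)}\quad\text{at a point},\qquad n^{s(s-2)/((4s+2)(3s-1))}\quad\text{in integrated error}.$$
Theorem 2 shows that the power of $n$ in the pointwise problem comes from densities that nearly vanish at the point: for values in a fixed positive interval, the degree required is logarithmic. Proposition 1 extends the example of Walter and Blum to all nonnegative estimators of fixed degree, without regularity assumptions.

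Section 2 contains the definitions and two lemmas. The pointwise results are proved in Section 3, and the integrated rate in Sections 4 and 5.

## 2. Nonnegative estimators of degree $k$

Fix $s>2$ and $L>0$, and let $s_0$ be the largest integer less than $s$. The Hölder norm of a function is the maximum of the sup norms of its derivatives of orders $0,\dots,s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$. Let $\mathcal F$ be the set of densities on $\mathbb R^d$ with norm at most $L$. The observations $X_1,\dots,X_n$ are i.i.d. with density $f\in\mathcal F$, and
$$H=n^{-1/(2s+d)}.$$
Unless otherwise stated, the positive constants $c,C$ and those implied by $\asymp$ depend only on $s,L,d$. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

**Definition 1.** A statistic $T$ has *degree at most $k$* if it is a finite sum of bounded measurable functions, each depending on at most $k$ of the observations. It is *nonnegative* if $T\ge0$ for every sample. The set of statistics with both properties is $\mathcal T_k$.

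Averaging over permutations of the sample preserves $\mathcal T_k$ and does not increase the risk. Thus one may equally consider
$$T=\binom nk^{-1}\sum_{i_1<\dots<i_k}\delta(X_{i_1},\dots,X_{i_k}).$$
Only the sum is required to be nonnegative, and $\delta$ may change sign.

**Examples.**

(i) Every estimator based on a nonnegative delta sequence belongs to $\mathcal T_1$.

(ii) The average of a bounded nonnegative estimator over subsamples of size $k$ belongs to $\mathcal T_k$.

(iii) A polynomial of degree $k$ in finitely many kernel estimates, bin counts or empirical series coefficients has degree at most $k$.

For an integrable $g$ with $\int g=1$, not necessarily nonnegative, put
$$M(g)=\int T(x_1,\dots,x_n)\prod_i g(x_i)\,dx_1\cdots dx_n .$$

**Lemma 1.** *Let $T\in\mathcal T_k$. Then $M$ is a polynomial of degree at most $k$ on every finite-dimensional affine family of such functions, and $M(g)\ge0$ if $g\ge0$. If $f$ is a density, $\int v=0$, and $v$ vanishes where $f$ does, then for every real $t$*
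$$|M(f+v)-t|^2\le \exp\Big(n\int v^2/f\Big)\,E_f(T-t)^2. \tag{1}$$

In each term of $T$, all but $k$ of the factors $g(x_i)$ integrate to one. This gives the first assertion, and the second is clear. For (1), write $M(f+v)-t=E_f[(T-t)\prod_i(1+(v/f)(X_i))]$ and apply the Cauchy–Schwarz inequality. ∎

We shall combine this with Chebyshev's extremal property [4]. A polynomial $p$ of degree at most $k$ with $|p|\le1$ on $[-1,1]$ satisfies
$$|p(z)|\le\big(|z|+\sqrt{z^2-1}\big)^k\qquad(z\text{ real},\ |z|\ge1). \tag{2}$$

For the upper bounds, write $\xi\prec\sigma$ if $E\exp(A|\xi|/\sigma)\le C_A$ for every $A>0$, uniformly in $n,k,f$ and any other indices present. This implies $\|\xi\|_p\le C_p\sigma$. By convexity, such relations may be summed or averaged. If $|g|\le b$, the usual bound on the moment generating function of a sum gives
$$\frac1n\sum_i g(X_i)-Eg(X_1)\prec\Big(\frac{Eg(X_1)^2}{n}\Big)^{1/2}+\frac bn. \tag{3}$$

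**Lemma 2.** *For $0<\tau\le1$ there is a polynomial $u_\tau$ of degree at most $C\tau^{-1/2}$, with $u_\tau\ge1$ on $(-\infty,0]$, such that*
$$\|u_\tau(Y)\|_p\le C_p\,\frac{\tau}{t+\tau}\qquad\text{whenever }0\le t\le L\text{ and }Y-t\prec\tau .$$

Let $j$ be the least odd integer with $j\ge\tau^{-1/2}$. Define $u_\tau$ through the Fejér kernel by
$$u_\tau(L\sin^2\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2 .$$
This is a nonnegative polynomial of degree $j-1$, and $u_\tau(y)\le C\tau/(y+\tau)$ on $[0,L]$. At $y=-L\sinh^2\theta$, $\theta\ge0$, its value lies between $1$ and $e^{2j\theta}$. At $y=L\cosh^2\theta$ it is at most $j^{-2}e^{2j\theta}$. In both cases $\theta\le(|y-t|/L)^{1/2}$.

If $y^*$ is the point of $[0,L]$ nearest to $y$, then $(t+\tau)/(y^*+\tau)\le1+|y-t|/\tau$. Hence for all real $y$
$$u_\tau(y)\le C\frac{\tau}{t+\tau}\exp(C|y-t|/\tau),$$
and the lemma follows. ∎

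## 3. Mean square rates at a point

**Theorem 1.** *Let $s>2$, $L>0$ and $d\ge1$. Uniformly in $1\le k\le n$,*
$$\inf_{T\in\mathcal T_k}\sup_{f\in\mathcal F}E[T-f(0)]^2\asymp n^{-2s/(2s+d)}+\min\big\{(nk^2)^{-4/(4+d)},\,k^{-4}\big\}.$$

We begin with the lower bound. Let $g$ be a compactly supported $C^\infty$ density that equals a positive constant near $0$. Put
$$q(x)=\frac{|x|^2}{\int|y|^2g(y)\,dy},\qquad g_t=\{(1-t)q+t\}\,g. \tag{4}$$
After a dilation, $g$ and $qg$ have Hölder norm at most $L/2$, so $g_t\in\mathcal F$ for $0\le t\le1$. Near the origin these are the test densities of [16]. Write $e(t)^2=E_{g_t}[T-g_t(0)]^2$.

The first term is classical. Fix $t\in(0,1)$, and let $\psi$ be smooth and supported in a small ball about $0$, with $\psi(0)=1$ and $\int\psi=0$. For small $c$ the function $v=cH^s\psi(\cdot/H)$ satisfies $g_t+v\in\mathcal F$ and $n\int v^2/g_t\le C$. By (1), the risk at $g_t$ or at $g_t+v$ is at least $cH^{2s}$.

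For the second term we continue the family (4) to negative $t$. For $0<\eta\le1$ put
$$v=\frac{(g_{-\eta})_+}{\int(g_{-\eta})_+}-g_{-\eta}.$$
The negative part of $g_{-\eta}$ is at most $\eta g\,1_{\{q<\eta\}}$, and so has integral at most $C\eta^{1+d/2}$. Therefore
$$|v|\le(\eta1_{\{q<\eta\}}+C\eta^{1+d/2})\,g,\qquad \int v^2/g\le C\eta^{2+d/2}.$$
The function $D(t)=M(g_t+v)-tg(0)$ is a polynomial of degree at most $k$. Since $g_{-\eta}+v\ge0$, and $g_t\ge tg$ for $0<t\le1$, Lemma 1 gives
$$D(-\eta)\ge\eta g(0),\qquad |D(t)|\le\exp(Cn\eta^{2+d/2}/t)\,e(t)\quad(0<t\le1). \tag{5}$$

Take $\tau=1/(2k^2)$ and $\eta=\min\{\tau,(\tau/n)^{2/(4+d)}\}$. Then $|D|\le C\sup_te(t)$ on $[\tau,1]$. An affine map of this interval onto $[-1,1]$ sends $-\eta$ to a point of modulus at most $1+4/k^2$. By (2), $\eta\le C\sup_te(t)$, as required.

For the upper bound put $t=f(0)$ and
$$\tau=\max(k^{-2},H^s),\qquad h=(\tau/n)^{1/(4+d)},\qquad\sigma=H^s+\min(h^2,\tau).$$
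Let $Y$ be a kernel estimator of $f(0)$ with bandwidth $H$, whose kernel is bounded, has compact support, and reproduces polynomials of degree $s_0$. By Taylor's formula and (3), $Y-t\prec H^s$.

If $h^2\le\tau$, let $V$ be $h^{-d}$ times the proportion of the sample in the cube of side $h$ centered at $0$. Since $1/(nh^d)=h^4/\tau$, (3) gives
$$V-t\prec h^2+h^2\Big(\frac{t+h^2}{\tau}\Big)^{1/2}+\frac{h^4}{\tau}.$$
If $h^2>\tau$, let $V=0$. In both cases $V\ge0$ and $V-Y\prec\sigma(t+\tau)/\tau$. Lemma 2 and Hölder's inequality now yield
$$\|u_\tau(Y)(V-Y)\|_4\le C\sigma. \tag{6}$$

With $u=u_\tau$, define
$$T=Y+u(Y)^2\Big\{\sigma+\frac{(V-Y)^2}{\sigma}\Big\}. \tag{7}$$
If $Y<0$, then $u(Y)^2\ge1$ and the expression in braces is at least $2(V-Y)\ge-Y$. Hence $T\ge0$ for every sample. By Lemma 2 and (6), $\|T-t\|_2\le C\sigma$.

The degree of $T$ is at most $Ck$. We therefore apply the construction with $\lfloor k/C\rfloor$ in place of $k$, which changes only the constants. For bounded $k$ we use $V$ itself with $h=n^{-1/(4+d)}$. ∎

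**Remark (i).** The least degree that gives the unrestricted rate has order
$$n^{\min\{d(s-2),\,2s\}/(8s+4d)}.$$
The term $k^{-4}$ affects the rate only when $s(d-2)>2d$. In particular it can be omitted for $d\le2$.

For fixed degree, finitely many densities already force the rate. This is analogous to Korovkin's use of test functions.

**Proposition 1.** *Fix $k$ and distinct $t_0,\dots,t_k\in(0,1]$. There is $c>0$, depending also on these numbers, such that for all $n\ge k$ and all $T\in\mathcal T_k$,*
$$\max_i E_{g_{t_i}}[T-g_{t_i}(0)]^2\ge c\,n^{-4/(4+d)}.$$
*Thus a sequence of estimators in $\mathcal T_k$ has risk $o(n^{-4/(4+d)})$ at no more than $k$ of the densities $g_t$, $0<t\le1$.*

To see this, take $\eta=n^{-2/(4+d)}$ in (5). Lagrange's formula expresses $D(-\eta)$ as a combination of $D(t_0),\dots,D(t_k)$ with coefficients bounded in $n$. ∎

These densities are positive at $0$, so the limit for fixed degree does not depend on zeros of $f$. The speed at which it recedes does.

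**Theorem 2.** *Let $s>2$, $0<a<b$, and $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. If $L\ge L_0(s,d,b)$, then uniformly in $1\le k\le n$,*
$$\inf_{T\in\mathcal T_k}\ \sup_{f\in\mathcal F,\ a\le f(0)\le b}E[T-f(0)]^2\asymp n^{-2s/(2s+d)}+\rho^{-2k}n^{-4/(4+d)},$$
*with constants depending also on $a$ and $b$.*

Choose $g$ in (4) with $g(0)=b$, and let $L_0$ be twice the larger of the norms of $g$ and $qg$. The lower bound $cH^{2s}$ follows as before, with $t\in(a/b,1)$. The risk is nonincreasing in $k$, so we may suppose $k\le1+\log n/\log\rho$.

Take $\eta=n^{-2/(4+d)}$ in (5) and apply (2) on $[a/b,1]$. The image of $-\eta$ has modulus $(b+a+2b\eta)/(b-a)$. Since $k\eta\le C$,
$$\eta\le C\{\rho(1+C\eta)\}^k\sup_{a/b\le t\le1}e(t)\le C\rho^k\sup_{a/b\le t\le1}e(t).$$

For the upper bound take $\sigma=h^2=n^{-2/(4+d)}$, so that $V-Y\prec\sigma$. If $k=1$, use $V$. Otherwise let $j=\lfloor k/2\rfloor-1$, and let $u$ be the Chebyshev polynomial of degree $j$ for $[a,b]$, normalized by $u(0)=1$. Then $u\ge1$ on $(-\infty,0]$, and by (2)
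$$|u(y)|\le2\rho^{-j}\exp(Cj|y-f(0)|^{1/2}).$$
Since $j^2H^s\le C$, we obtain $\|u(Y)\|_8\le C\rho^{-j}$. The estimator (7) is nonnegative, has degree at most $2j+2\le k$, and satisfies $\|T-f(0)\|_2\le C(H^s+\rho^{-2j}\sigma)$. ∎

## 4. The integrated mean square rate

From now on $d=1$. An estimator is a function $T(x)$, jointly measurable in $x$ and the sample, with $T(x)\in\mathcal T_k$ for every $x\in[0,1]$.

**Theorem 3.** *Let $d=1$, $s>2$ and $L>0$. Uniformly in $1\le k\le n$,*
$$\inf_T\sup_{f\in\mathcal F}E\int_0^1[T(x)-f(x)]^2dx\asymp n^{-2s/(2s+1)}+\big(nk^{3-1/s}\big)^{-4/5}.$$

The lower bound $cH^{2s}$ is classical and holds for all estimators. It follows from Assouad's lemma, applied to about $1/H$ disjoint perturbations of height $cH^s$ of a density that is constant on $[0,1]$; see [15], Chapter 2.

Put
$$\varepsilon=(nk^{3-1/s})^{-2/5}.$$
We have $\varepsilon\ge H^s$ when $k=1$, and $\varepsilon\le CH^s$ at the largest $k$ for which $\varepsilon\ge H^s$. By monotonicity in $k$, we may therefore assume $\varepsilon\ge H^s$ in both bounds. This assumption says that
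$$k\le n^{e_s},\qquad e_s=\frac{s(s-2)}{(4s+2)(3s-1)}<\frac1{12}, \tag{8}$$
and it implies
$$H^{s-2}\le k^{-5},\qquad H^s\le\varepsilon\le k^{-5}. \tag{9}$$

For the lower bound we need one prior distribution that serves for every $x$. The next lemma provides it.

**Lemma 3.** *Let $\Theta$ have density $(\sin k\theta/\sin\theta)^2/(2\pi k)$ on $(-\pi,\pi)$. Let $z$ be real with $|z|\le1/k$, or purely imaginary with $|z|\le6/k$. Every complex polynomial $p$ of degree at most $2k$ satisfies $|p(z)|^2\le CE|p(\sin\Theta)|^2$.*

Write $z=\sin\theta_0$, where $\theta_0$ is real with $|\theta_0|\le\pi/(2k)$ or imaginary with $|\theta_0|\le6/k$. Then $\sin k\theta_0/(k\sin\theta_0)\ge2/\pi$. The function
$$q(\theta)=p(\sin\theta)\frac{\sin k\theta}{k\sin\theta}$$
is a trigonometric polynomial of degree at most $3k$. The Cauchy–Schwarz inequality and Parseval's identity give
$$|q(\theta_0)|^2\le(6k+1)e^{36}\frac1{2\pi}\int_{-\pi}^\pi|q|^2\le7e^{36}E|p(\sin\Theta)|^2.\qquad∎$$

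Now let $r=k^{-1/s}$. For $\xi=(\xi_0,\dots,\xi_4)$ put
$$p_\xi(y)=\frac{25}{k^2}+\sum_{i=0}^4\xi_i^2+\frac1k\Big\{\xi_1\cos\frac yr+\xi_2\sin\frac yr+\xi_3y+\xi_4y^2\Big\}.$$
For $\xi\in[-1,1]^5$, this function is at least $k^{-2}$ on $[-1,2]$. Its Hölder norm there is at most $C$, because $k^{-1}r^{-s}=1$.

Take a smooth $\zeta$ with $1_{[0,1]}\le\zeta\le1_{[-1,2]}$, and a smooth density $g$ of norm at most $L/2$ supported away from $[-1,2]$. For a small constant $c_0$,
$$f_\xi=c_0\zeta p_\xi+\Big(1-c_0\int\zeta p_\xi\Big)g$$
belongs to $\mathcal F$ for all $\xi\in[-1,1]^5$, and the coefficient of $g$ is at least $1/2$.

Fix $x\in[0,1]$. Define $\xi^x\in\mathbb C^5$ by
$$\xi_0=i\Big(\frac{25+x^2/2}{k^2}+\varepsilon\Big)^{1/2},\qquad(\xi_1,\dots,\xi_4)=\frac1{2k}\Big(-\cos\frac xr,\,-\sin\frac xr,\,-2x,\,1\Big).$$
Each coordinate satisfies the hypothesis of Lemma 3, and
$$p_{\xi^x}(y)=\frac1{2k^2}\Big\{1-\cos\frac{y-x}r+(y-x)^2\Big\}-\varepsilon.$$
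Where this is negative we have $(y-x)^2<2k^2\varepsilon$, so $|y-x|\le\pi r$ by (9). The inequality $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$ then gives $|y-x|\le\pi rk\varepsilon^{1/2}$.

Let $v_0=c_0\zeta(p_{\xi^x})_-$ and $v=v_0-(\int v_0)g$. For small $c_0$, the function $f_{\xi^x}+v$ is a density. For all $\xi\in[-1,1]^5$,
$$\int v^2/f_\xi\le Ck^2\cdot\varepsilon^2\cdot rk\varepsilon^{1/2}=C/n.$$
The polynomial $D_x(\xi)=M(f_\xi+v)-f_\xi(x)$, formed with $T(x)$, has degree at most $2k$. By Lemma 1,
$$D_x(\xi^x)\ge c_0\varepsilon,\qquad|D_x(\xi)|^2\le CE_{f_\xi}[T(x)-f_\xi(x)]^2\quad(\xi\in[-1,1]^5).$$
Let $\Lambda$ be the law of five independent copies of $\sin\Theta$. Applying Lemma 3 to each coordinate in turn, we find
$$\varepsilon^2\le C\int E_{f_\xi}[T(x)-f_\xi(x)]^2\,d\Lambda(\xi).$$
Neither $\Lambda$ nor $f_\xi$ depends on $x$. Integration over $x$ proves the lower bound.

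The upper bound rests on polynomial majorants for the events on which a linear estimator is negative.

**Proposition 2.** *There are constants $k_0$ and $R_0$, the latter a power of $2$, such that the following holds under (8) when $k\ge k_0$. There is a linear estimator $Y$ with $Y(x)-f(x)\prec H^s$ on $[0,1]$. For each $R\in[R_0,k]$ there are statistics $\Phi_R(x)$ of degree at most $Ck$ such that*
$$\Phi_R(x)\ge1_{\{Y(x)<-R\varepsilon\}}\ \text{ for every sample},\qquad\sup_{f\in\mathcal F}\int_0^1E\Phi_R(x)^2dx\le CR^{-9/4}.$$

This is proved in Section 5. To finish the proof of Theorem 3, let $W(x)=u_\tau(Y(x))(V(x)-Y(x))$ be the statistic in (6), centered at $x$, with $\tau=k^{-2}$. Then $W(x)\ge-Y(x)$ when $Y(x)<0$, and
$$\|W(x)\|_4\le C\{H^s+(nk^2)^{-2/5}\}\le Ck^{2/5}\varepsilon.$$
With $R$ running through the powers of $2$ in $[R_0,k]$, put
$$T(x)=Y(x)+R_0\varepsilon+\sum_R2R\varepsilon\,\Phi_R(x)+\frac{W(x)^2}{k\varepsilon}.$$
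The three added terms are nonnegative. They are at least $-Y(x)$ when this number lies in $[0,R_0\varepsilon]$, $(R_0\varepsilon,k\varepsilon]$ and $(k\varepsilon,\infty)$, respectively. Thus $T(x)\ge0$. The square root of the integrated risk is at most
$$C\Big(H^s+\varepsilon+\varepsilon\sum_RR^{-1/8}+\varepsilon k^{-1/5}\Big)\le C\varepsilon.$$
The degree is at most $Ck$. We rescale $k$, and treat bounded $k$, as in Theorem 1. ∎

## 5. Construction of the majorants

A histogram is never negative. So if $Y(x)$ is appreciably negative, then either the sampling error is unusually large or $x$ is nearly a minimum point of $Y$. Lemma 4 shows how accurately a polynomial of degree $Ck$ can test the second possibility. Lemma 5 shows that few points $x$ pass this test.

**Parameters.** Fix $R\in[R_0,k]$, let $h_0=(nk^2\varepsilon^2)^{-1}$, and put
$$\eta=R\varepsilon,\qquad\kappa=kR^{-1/20},\qquad\tau=\kappa^{-2},\qquad r=\kappa^{-1/s},$$
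$$h=h_0R^{-9/5},\qquad\lambda=h_0R,\qquad\gamma=\eta/h^2,\qquad D=(\tau/\gamma)^{1/2}.$$
Then $h_0\le Hk^{-2}$ and $\gamma=k^{-2+2/s}R^{23/5}$. Substitution and (9) give
$$\eta,h\le\tau,\qquad h\le D,\qquad\frac\tau{nh}=\eta^2R^{-1/10},\qquad R^{9/4}\le\frac rD\le R^{23/10},\qquad\frac h\lambda=R^{-14/5}. \tag{10}$$
The function $f''$ is Hölder continuous of order $\alpha=\min(s-2,1)$, and $h_0^\alpha\le k^{-2}$ by (9). Hence, for large $R_0$,
$$|f''(y)-f''(y')|\le5LRk^{-2}\le\gamma/8\qquad\text{if }|y-y'|\le5\lambda. \tag{11}$$

Divide $[0,1]$ into closed intervals of length between $r/2$ and $r$. Fix one of them, $J$, and a point $x\in J$. Starting at the left end of $J$, lay out as many consecutive *bins* $\Delta$ of length $h$ as will fit. Write $y_\Delta$ for the midpoint of $\Delta$, and $G_\Delta$ for the mean of a function $G$ over $\Delta$. Let $V_\Delta\ge0$ be the height of the histogram on $\Delta$, and put
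$$t_\Delta=\eta/2+\tau r^{-2}(y_\Delta-x)^2\le2\tau .$$

**The linear estimator.** Fix an integer $m>s$. Take a compactly supported orthonormal wavelet basis of class $C^{m+1}$ whose wavelets annihilate polynomials of degree $m$ (Daubechies [3]). Rescale its elements to the form $\psi_\nu(y)=\psi(y/w_\nu-l)$, with $w_\nu\in\{1,\frac12,\frac14,\dots\}$, counting the scaling functions among those of width $1$. Retain only those whose supports meet $[0,1]$.

The coefficients $\beta_\nu(f)=w_\nu^{-1}\int f\psi_\nu$ are at most $Cw_\nu^s$ in modulus. By (3), their empirical versions satisfy
$$\hat\beta_\nu-\beta_\nu(f)\prec(nw_\nu)^{-1/2}=w_\nu^s(H/w_\nu)^{s+1/2}\qquad(w_\nu\ge H). \tag{12}$$
Define $H_1$ by $H_1^{s-2}=k^{-5/2}$, so that $H_1\ge H^{1/2}$ by (9). Put
$$Y=\sum_{w_\nu\ge H}\hat\beta_\nu\psi_\nu,\qquad Z=\sum_{w_\nu\ge H_1}\hat\beta_\nu\psi_\nu .$$
Summing over the widths gives $Y(y)-f(y)\prec H^s$ on $[0,1]$ and $\|EZ-f\|_{C^2}\le Ck^{-5/2}$. All $C^2$ norms are taken on $[0,1]$.

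Let $\mathcal V$ be the span of the $\psi_\nu$ with $w_\nu\ge H_1$, with the norm $|F|_*=\max_\nu w_\nu^{-s}|\beta_\nu(F)|$. Its dimension is at most $k^C$, and $\|F\|_{C^2}\le C|F|_*$. Choose a constant $B\ge2$ with $|EZ|_*\le B/2$ for all $f\in\mathcal F$.

By (12), $E\exp(n^{1/4}|Z-EZ|_*)\le k^C$. By (8), $k^3/n^{1/4}\to0$ as $k\to\infty$. So for any fixed $A$, once $k_0$ is large,
$$E\exp(Ak^3|Z-EZ|_*)\le k^C. \tag{13}$$

**Large sampling errors.** Let $\omega=(s-2)/10$, and fix an integer $N$ with $2N\omega\ge s-1$. Define
$$\Pi=\sum_{w_\nu\ge H_1}\Big(\frac{\hat\beta_\nu}{Bw_\nu^s}\Big)^{2k}+\sum_{H\le w_\nu<H_1}\Big(\frac{k^2\hat\beta_\nu}{w_\nu^{2+\omega}}\Big)^{2N}+\sum_\Delta\Big(\frac{u_\tau(Y_\Delta)(V_\Delta-Y_\Delta)}{t_\Delta}\Big)^{100}.$$
This is nonnegative and has degree at most $Ck$. We claim that
$$\|\Pi\|_2\le CR^{-2}. \tag{14}$$

In the first sum, each ratio has modulus at most $\frac12\exp(|Z-EZ|_*)$. By (13), that sum has norm at most $k^C4^{-k}$.

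In the second sum, $\hat\beta_\nu\prec w_\nu^s$ and $w_\nu^{8\omega}\le k^{-2}$, so each ratio is $\prec w_\nu^\omega$. There are at most $C/w$ terms of width $w$. The norm is therefore at most $CH_1^{2N\omega-1}\le Ck^{-2}$.

For the third sum, note that $Y_\Delta-f_\Delta\prec H^s\le\eta/R$. Together with (3) and (10), this gives
$$V_\Delta-Y_\Delta\prec\eta R^{-1/20}(f_\Delta+\tau)/\tau .$$
By Lemma 2, the norm of the third sum is at most
$$CR^{-5}\sum_\Delta(\eta/t_\Delta)^{100}\le CR^{-5}(1+r/D)\le CR^{-2}.$$
Since $R\le k$, this proves (14).

Now consider any sample with $\Pi<1$. The first two sums give $|Z|_*\le B$ and $\|Y-Z\|_{C^2}\le Ck^{-2}$. The third gives $Y_\Delta\ge-t_\Delta$ for every bin, since otherwise the corresponding term would exceed $1$. As $|Y'|\le C$ and $h\le\tau$, both $Y$ and $Z$ are at least $-C\tau$ on $J$. Thus, for a large constant $C_0$, the set
$$\Omega=\{F\in\mathcal V:\ |F|_*\le B,\ F\ge-C_0\tau\text{ on }J\}$$
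has the following two properties, the second for all $F\in\mathcal V$ and $f\in\mathcal F$:
$$\Pi<1\ \Longrightarrow\ Z\in\Omega,\quad\|Y-Z\|_{C^2}\le C_0\tau,\quad Y_\Delta\ge-t_\Delta\text{ for all }\Delta; \tag{15}$$
$$|F-EZ|_*\le\tau\ \Longrightarrow\ F\in\Omega,\quad\|F-f\|_{C^2}\le C_0\tau. \tag{16}$$

**Definition 2.** Given a constant $C_1$, two functions $F_1,F_2\in\Omega$ are *close at $x$* if there is a polynomial $p$ of degree at most $m$ such that, throughout $J$,
$$F_1\le4F_2+C_1\tau,\qquad F_2\le4F_1+C_1\tau,\qquad|(F_1-F_2-p)(y)|\le C_1\tau r^{-2}(y-x)^2.$$

**Lemma 4.** *The constant $C_1$ can be chosen so that the following holds. For every compact $\mathcal S\subset\Omega$ there is a polynomial $Q$ on $\mathcal V$, of degree at most $Ck$, such that*

(a) *$0\le Q\le1$ on $\Omega$;*

(b) *$Q\ge1-CR^{-3}$ on $\mathcal S$;*

(c) *$Q(F)\le CR^{-3}$ if $F\in\Omega$ is close at $x$ to no member of $\mathcal S$.*

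We obtain $Q(F)$ as the acceptance probability of a randomized procedure that asks questions about $F$. This device comes from the polynomial method of Beals et al. [1], and its connection with Jackson kernels is explained by Drucker and de Wolf [7]. The randomization serves only to define $Q$.

*Questions.* A question consists of an affine function $\ell:\Omega\to[0,1]$ and a precision $b\ge1$. An answer $z$ is *accurate* for $F$ if $|\sqrt z-\sqrt{\ell(F)}|\le1/b$.

Put $j=\lceil k(b/\kappa)^{3/4}\rceil$. Let $K_j(\phi)$ be proportional to $(\sin j\phi/\sin\phi)^{62}$, with integral one over $(-\pi/2,\pi/2)$. Writing $\ell(F)=\sin^2\theta$, draw $\phi\in[0,\pi/2]$ with density
$$K_j(\phi-\theta)+K_j(\phi+\theta),$$
and answer $z=\sin^2\phi$. This density is an even trigonometric polynomial in $2\theta$. It is therefore a polynomial in $\ell(F)$, of degree at most $31j$.

Since $K_j(\phi)\le Cj\min\{1,(j|\phi|)^{-62}\}$ for $|\phi|\le\pi/2$, the answer is inaccurate with probability at most
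$$C(b/j)^{60}\le CR^{-3}(b/\kappa)^{15}.$$
The number of questions and their precisions $b_i$ will be fixed in advance, with
$$\sum_i(b_i/\kappa)^{3/4}\le C. \tag{17}$$
The functions $\ell$ may depend on earlier answers. The joint density of the answers is the product of the conditional densities, so it is a polynomial in $F$ of degree at most $Ck$. With probability at least $1-CR^{-3}$, all the answers are accurate.

It remains to choose the questions so that any two functions for which all the answers are accurate are close at $x$.

*First stage.* For each $\psi_\nu\in\mathcal V$ whose support meets $J$, write $w=w_\nu$ and $d_\nu=w+\operatorname{dist}(x,\operatorname{supp}\psi_\nu)$. Put
$$\delta_\nu=\begin{cases}\tau(w/r)^{s+1},&w>r,\\ \tau(d_\nu/r)^2(w/r)^\omega,&w\le r.\end{cases}$$
If $b_\nu=w^s/\delta_\nu$ is at least $1$, ask for $\ell(F)=\frac12\{1+\beta_\nu(F)/(Bw^s)\}$ with precision $b_\nu$. Otherwise estimate $\beta_\nu(F)$ by $0$. Accurate answers produce a function $F_0\in\mathcal V$ with $|\beta_\nu(F-F_0)|\le4B\delta_\nu$ for all these $\nu$.

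The ratio $b_\nu/\kappa$ equals $r/w$ when $w>r$, and there are boundedly many indices of each such width. It equals $(w/r)^{9\omega}(w/d_\nu)^2$ when $w\le r$. Hence this stage satisfies (17).

We claim that for some polynomial $p$ of degree at most $m$,
$$|(F-F_0-p)(y)|\le C\tau r^{-2}(y-x)^2\qquad(y\in J). \tag{18}$$
The part of $F-F_0$ with $w>r$ has $(m+1)$st derivative at most $C\tau r^{-m-1}$ on $J$, because $m>s$. We subtract its Taylor polynomial of degree $m$ at $x$, and the remainder satisfies (18).

From the part of a given width $w\le r$ we subtract its tangent at $x$. The remainder is at most $C\tau r^{-2}(w/r)^\omega(y-x)^2$. For $|y-x|\le w$ this follows by bounding the second derivative, since the relevant indices have $d_\nu\le2w$. For $|y-x|>w$ it follows by bounding the function and the tangent separately, since the indices contributing at $y$ have $d_\nu\le2|y-x|$. Summing over $w$ proves (18).

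*Second stage.* Write $\tilde F=F+C_0\tau$. Choose a constant $\sigma_0$ with $0\le\tilde F\le\sigma_0$ on $J$ for all $F\in\Omega$, and put $\sigma_i=2^{-i}\sigma_0$. Let $S_0$ be a finite $\tau$-net of $J$. We construct sets $S_i$ from the answers so that, whenever these are accurate for $F$,
$$\{y\in S_0:\tilde F(y)\le\sigma_i/2\}\subset S_i\subset\{y\in S_0:\tilde F(y)\le\sigma_i\}. \tag{19}$$
This holds for $i=0$.

Given $S_i$, choose $m+1$ of its points that maximize the modulus of the Vandermonde determinant. The Lagrange basis polynomials of these points are then bounded by $1$ on $S_i$. At each chosen point ask for $\tilde F(y)/\sigma_0$ with precision $48(m+1)2^{i/2}$. By (19), an accurate answer determines $\tilde F(y)$ to within $\sigma_i/(16(m+1))$.

By (18), $\tilde F-F_0$ is within $C\tau$ of a polynomial of degree at most $m$. Interpolation therefore estimates $\tilde F$ on all of $S_i$ to within $\sigma_i/16+C\tau$. If $S_i$ has at most $m$ points, we ask about each of them directly and fill the remaining places with constant questions.

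The error is at most $\sigma_i/8$ as long as $\sigma_i\ge C'\tau$, for a suitable constant $C'$. Let $S_{i+1}$ consist of the points of $S_i$ where the estimate is at most $3\sigma_i/8$. Then (19) holds for $i+1$. We stop at the first index $i^*$ with $\sigma_{i^*}<C'\tau$. The precisions increase geometrically and are at most $C\kappa$, so (17) holds for this stage too.

Suppose all the answers are accurate for both $F_1$ and $F_2$. By (19), for $y\in S_0$ and $i\le i^*$, the inequality $\tilde F_1(y)\le\sigma_i/2$ implies $\tilde F_2(y)\le\sigma_i$. Hence $\tilde F_2\le4\tilde F_1+C'\tau$ on $S_0$, and likewise with the indices exchanged. The functions in $\Omega$ have bounded derivatives, so these inequalities extend to $J$ with a larger constant. Together with (18), they show that $F_1$ and $F_2$ are close at $x$.

Finally, let the procedure accept if all the answers are accurate for some member of $\mathcal S$. Its acceptance probability is a polynomial $Q$ with properties (a)–(c). ∎

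**Lemma 5.** *Fix $f\in\mathcal F$ and a constant $C_2$. Let $\mathcal E$ be the set of $x\in J$ with $f(x)\le C_2\tau$ for which there are a continuous function $G$ and a polynomial $p$ of degree at most $m$ satisfying*
$$G(x)\le-\eta,\qquad G_\Delta\ge-t_\Delta\ \text{ for all }\Delta, \tag{20}$$
$$|G|\le4f+C_2\tau,\qquad|(G-f-p)(y)|\le C_2\tau r^{-2}(y-x)^2\quad\text{on }J. \tag{21}$$
*Then $\mathcal E$ has outer measure at most $CrR^{-9/4}$, where $C$ depends also on $C_2$.*

Both $G$ and $p$ may depend on $x$, so we first bound $p''$ uniformly. The compact set $S=\{y\in J:f(y)\le C_2\tau\}$ contains $\mathcal E$, and we may suppose that it is infinite. By (21), every admissible $p$ satisfies $|p|\le C\tau$ on $S$.

Choose $m+1$ points of $S$ maximizing the modulus of the Vandermonde determinant. Consider the subset of $J$ on which all their Lagrange basis polynomials have modulus at most $1$. It contains $S$, it has boundedly many components, and every admissible $p$ is bounded by $C\tau$ on it. It suffices to treat one component $I$, of length $l>0$. By Markov's inequality for polynomials [4], $|p''|\le C\tau l^{-2}$ on $I$.

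For $x\in\mathcal E\cap I$, we have $p(x)=G(x)-f(x)$, and hence
$$G(y)\le f(y)-f(x)-\eta+p'(x)(y-x)+C\tau l^{-2}(y-x)^2\qquad(y\in I).$$
Let $y_0$ be the left end of $I$, and put $\varphi(y)=f(y)+A\tau l^{-2}(y-y_0)^2$ with $A$ a large constant. Average the last inequality over a bin and use (20). Since $l\le r$, there is a number $b_x$ such that
$$\varphi_\Delta\ge\varphi(x)+\eta/2+b_x(y_\Delta-x)\qquad\text{for every bin }\Delta\subset I. \tag{22}$$

The rest is a discrete form of Aleksandrov's contact set argument (see [2], Chapter 3). Discard the points within $3h$ of the ends of $I$, and suppose that some points of $\mathcal E\cap I$ remain. On the convex hull of the midpoints of the bins in $I$, let $\Gamma$ be the greatest convex function with $\Gamma(y_\Delta)\le\varphi_\Delta$ for all these bins. Write $\Gamma'$ for its right derivative. Then $\Gamma\ge0$, and (22) gives $\Gamma(x)\ge\varphi(x)+\eta/2$ at each remaining $x\in\mathcal E$.

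On each side of such an $x$ there is a bin with $h/2\le|y_\Delta-x|\le3h/2$. Let $\mu(x)$ be the maximum of $(\varphi'')_+$ on $[x-2h,x+2h]$. For both bins,
$$\Gamma(x)+\Gamma'(x)(y_\Delta-x)\le\varphi_\Delta\le\varphi(x)+\varphi'(x)(y_\Delta-x)+2h^2\mu(x).$$
Choosing the side according to the sign of $\Gamma'(x)-\varphi'(x)$, we obtain
$$\mu(x)\ge\gamma/4,\qquad|\Gamma'(x)-\varphi'(x)|\le4h\mu(x). \tag{23}$$

The same two bins show that $\Gamma(x)\le f(x)+2Lh+A\tau\le C\tau$. Thus $0\le\Gamma\le C\tau$ on the convex hull of the remaining points of $\mathcal E$. Discard also the points within $D$ of the ends of this hull. On the interval that is left, convexity gives $|\Gamma'|\le C\tau/D$.

Cut that interval into at most $1+r/\lambda$ pieces of length at most $\lambda$. Suppose $x<x'$ are points of $\mathcal E$ in one piece, and let $\mu$ be the maximum of $\varphi''$ within distance $2h$ of the piece. By (23) and (11), $\mu\ge\gamma/4$ and $\varphi''\ge\mu/2$ on the piece. Using (23) again,
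$$\Gamma'(x')-\Gamma'(x)\ge\mu\{(x'-x)/2-8h\},$$
and therefore
$$x'-x\le16h+8\{\Gamma'(x')-\Gamma'(x)\}/\gamma .$$
Since $\Gamma'$ is nondecreasing, we may sum over the pieces. After restoring the discarded points, the outer measure of $\mathcal E\cap I$ is at most
$$C\Big(h+D+\frac{rh}\lambda+\frac\tau{D\gamma}\Big).$$
Here $\tau/(D\gamma)=D$, so (10) gives the bound $CrR^{-9/4}$. ∎

We can now prove Proposition 2. Let $\mathcal S$ be the set of $F\in\Omega$ for which some $G$ in the span of $\{\psi_\nu:w_\nu\ge H\}$ satisfies (20) and $\|G-F\|_{C^2}\le C_0\tau$. This set is compact and does not depend on $f$. Take $Q$ from Lemma 4, let $R_0$ be large enough that $Q\ge1/2$ on $\mathcal S$, and put
$$\Phi_R(x)=4Q(Z)^2+\Pi .$$
This has degree at most $Ck$. It is jointly measurable in $x$ and the sample, because the set of pairs ($x$, answers) leading to acceptance is a projection of a $\sigma$-compact subset of a Euclidean space.

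Suppose $Y(x)<-\eta$. Then either $\Pi\ge1$, or $Z\in\mathcal S$ by (15) with $G=Y$. In both cases $\Phi_R(x)\ge1$.

To bound the second moment, put $t=|Z-EZ|_*/\tau$. By (16), $|Q|\le1$ on the ball of radius $\tau$ about $EZ$. If $t>1$, then (2), applied on the line through $EZ$ and $Z$, gives
$$Q(Z)^4\le(2t)^{Ck}\le e^{-k}e^{(C+1)kt}.$$
Since $\tau\ge k^{-2}$, it follows from (13) that $E[Q(Z)^4;\,t>1]\le k^Ce^{-k}\le CR^{-3}$.

If $t\le1$, then $Z\in\Omega$ and $\|Z-f\|_{C^2}\le C_0\tau$. Suppose that $Z$ is also close at $x$ to some $F\in\mathcal S$, with associated function $G$. Then $f(x)\le4G(x)+C\tau\le C\tau$, and $-C\tau\le G\le4f+C\tau$ on $J$. After the tangents of $G-F$ and $Z-f$ at $x$ are added to the polynomial of Definition 2, the second part of (21) holds as well. Thus $x\in\mathcal E$, for a suitable constant $C_2$. For $x\notin\mathcal E$ and $t\le1$, Lemma 4(c) therefore gives $Q(Z)\le CR^{-3}$.

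Combining these bounds with (14), we have
$$E\Phi_R(x)^2\le C\{1_{\mathcal E}(x)+R^{-3}\}\qquad(x\in J).$$
Lemma 5 and summation over the at most $2/r$ intervals $J$ complete the proof of Proposition 2, and with it that of Theorem 3. ∎

**Remark (ii).** The exponent in Theorem 3 can be read from the lower bound. Near the zero function, an estimator of degree $k$ cannot resolve an oscillation of height $k^{-2}$ and wavelength $k^{-1/s}$. Such an oscillation has curvature $k^{-2+2/s}$, and its minimum can be placed at any $x$. Balancing the squared bias $(k^{-2+2/s}h^2)^2$ of a nonnegative kernel against its variance $k^{-2}/(nh)$ gives $(nk^{3-1/s})^{-4/5}$.

**Remark (iii).** The estimators constructed here depend on the parameters of the class and need not integrate to one. Their purpose is to show that the lower bounds have the right order. We have not determined the integrated rate for $d\ge2$.

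## REFERENCES

[1] Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* **48** 778–797.

[2] Caffarelli, L. A. and Cabré, X. (1995). *Fully Nonlinear Elliptic Equations*. Amer. Math. Soc., Providence.

[3] Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

[4] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

[5] Devroye, L. and Penrod, C. S. (1984). Distribution-free lower bounds in density estimation. *Ann. Statist.* **12** 1250–1262.

[6] Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6** 290–323.

[7] Drucker, A. and de Wolf, R. (2010). Uniform approximation by (quantum) polynomials. arXiv:1008.1599.

[8] Farrell, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* **43** 170–180.

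[9] Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.* **14** 1612–1618.

[10] Jones, M. C., Linton, O. and Nielsen, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika* **82** 327–338.

[11] Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan, Delhi.

[12] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** 832–837.

[13] Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50** 1833–1858.

[14] Terrell, G. R. and Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* **8** 1160–1163.

[15] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[16] Walter, G. and Blum, J. (1979). Probability density estimation using delta sequences. *Ann. Statist.* **7** 328–340.
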